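# Minimizing an On-Line Strong Map Sequence of Integer-Valued Submodular Functions with $\tilde O(n^2+k)$ Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Iwata showed that a push-relabel algorithm can minimize all members of a moderately long strong map sequence, even one revealed on-line, at the asymptotic cost of a single run. Cutting plane methods have since lowered the cost of a single minimization to nearly $n^2$ function evaluations. We show that an entire on-line sequence can be handled at nearly this cost. For $k$ integer-valued submodular functions on $n$ elements, with absolute values at most a given $M$, our deterministic algorithm makes $O(n^2\log^3 n\log^3(nM)+k\log(nM))$ evaluations in total. It minimizes each function exactly before it sees the next one, and it assumes that earlier functions can still be evaluated. Applications include on-line saturation capacities, equilibria of submodular games, and approximate tracking of a lexicographically optimal base.

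## 1 Introduction

Let $V$ be a set of $n$ elements. We call $f:2^V\to\mathbf R$ *submodular* when

$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$

In *submodular function minimization* (SFM), one has an oracle that evaluates $f$ and seeks a set of least value. Grötschel, Lovász, and Schrijver [12] solved SFM in polynomial time. Combinatorial algorithms followed, due to Iwata, Fleischer, and Fujishige [13] and to Schrijver [19]. Fleischer and Iwata [8] lowered the number of evaluations in Schrijver's approach to $O(n^7)$, and Orlin [18] reached $O(n^5)$. Lee, Sidford, and Wong [15] used cutting planes to obtain $O(n^2\log(nM))$ for integer values of absolute value at most $M$. Ene and Nguyen [7] recently obtained the strongly polynomial bound $O(n^2\log n)$.

Often one must minimize many related functions. We write $f\to f'$, and speak of a *strong map*, if $f-f'$ is monotone nondecreasing. Along a strong map sequence $f_1\to\cdots\to f_k$ the maximal minimizers increase [20]. If the sequence is known in advance, then minimizing its middle member splits the ground set in two, and recursion loses only a logarithmic factor. This is not possible when the sequence is *on-line*, that is, when $f_{t+1}$ is revealed only after a minimizer of $f_t$ has been reported.

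Push-relabel algorithms do handle on-line sequences. Gallo, Grigoriadis, and Tarjan [10] discovered this for minimum cuts, and Iwata, Murota, and Shigeno [14] carried their approach over to polymatroid intersection. For general SFM, Fleischer and Iwata [8] obtained $O(n^7+kn^2)$ evaluations, so that up to $n^5$ functions cost asymptotically no more than one. Nagano [16] gave a parametric version of Orlin's algorithm. We know of no published counterpart for the cutting plane methods. Restarting them for every function takes $\tilde O(kn^2)$ evaluations, where $\tilde O$ hides powers of $\log(nM)$.

In this paper we prove such a counterpart. Suppose that the functions are integer-valued, that a bound $M$ on their absolute values is given, and that the oracles of $f_1,\dots,f_t$ are all available at time $t$. Then a deterministic algorithm reports the maximal minimizer of every $f_t$ on-line with

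$$O\bigl(n^2\log^3 n\,\log^3(nM)+k\log(nM)\bigr)$$

evaluations in total (Theorem 3.7). Up to logarithmic factors, $n^2$ adaptively chosen functions thus cost no more than the best published bound for one.

The algorithm makes $\tilde O(n^5+kn)$ arithmetic operations. Unlike the algorithm of [8], it consults earlier functions and it is not strongly polynomial. Some restriction on the values is necessary for our bound: for arbitrary real values, a deterministic algorithm needs $kn$ evaluations (Proposition 3.8).

The main obstacle is the size of the dual certificate. Since the work of Cunningham [4], lower bounds on a submodular function have been certified by convex combinations of about $n$ greedy vectors. Recomputing these for a new function already takes $n^2$ evaluations. Our method is designed for a function that has a margin of $\varepsilon$ per element and then decreases by about $s\varepsilon$ in total. We run a cutting plane method from the beginning, in the full dimension, but obtain each of its $\tilde O(n)$ cuts with only $\tilde O(s)$ evaluations. A cut is made by moving $O(s)$ elements to the front of a stored order and locating the large changes that this causes. The error from the unlocated changes can be huge. We choose the moved set so that the depth of the cut always pays for that error.

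Several ingredients come from earlier work. Moving a set to the front of stored orders is used to derive implications between elements in [5, 15]. Chakrabarty, Lee, Sidford, and Wong [3] update greedy vectors by bisection on changes of one sign. Graur, Jiang, and Sidford [11] use dual certificates for small sets. Our grouping of elements by margin is a coarse form of Fujishige's lexicographically optimal base [9], and similar structures bound the recourse of on-line matching [1] and matroid intersection [2]. Rebuilding certificates at geometrically spaced intervals follows the pattern of expander pruning [17].

Section 2 describes the repair of a certificate, and Section 3 gives the on-line algorithm. Section 4 presents three applications, all for integer data.

### Notation and Definitions

We assume that $n\ge2$, that $M\ge1$, and that all functions vanish on $\emptyset$. Put $L=2M$ and $\Lambda=\log_2(nM)$. The *marginal* $f(v\mid X)$ is $f(X\cup\{v\})-f(X)$. Every function used by the algorithm is submodular and has all its marginals in $[-L,L]$. A marginal cannot increase when $X$ is enlarged by elements other than $v$, or when $f$ is replaced by $f'$ with $f\to f'$.

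For a vector $x$ we write $x(S)=\sum_{v\in S}x(v)$, and $\mathbf 1$ denotes the all-one vector. Given a submodular function $g$ on a set $U$ and a total order $\prec$ of $U$, the *greedy vector* is defined by $y(v)=g(v\mid\{u:u\prec v\})$. It satisfies $y(S)\le g(S)$ for all $S\subseteq U$, with equality for initial segments of $\prec$ [6].

For $\varphi\in[0,1]^U$ let $T_r=\{v:\varphi(v)>r\}$. Then every $z\in\mathbf R^U$ satisfies

$$\langle z,\varphi\rangle=\int_0^1 z(T_r)\,dr. \tag{1}$$

## 2 Repairing a Certificate

Throughout this section we fix numbers $0<\alpha\le\varepsilon\le L$ and $\Delta\ge1/(8n)$, and an integer $s\ge\max\{1,\Delta/\varepsilon\}$.

### 2.1 Windows and Certificates

A *window* is a triple $(f,P,Q)$ with $P\subseteq Q\subseteq V$. It defines the set $U=Q\setminus P$ and the submodular function $g(S)=f(P\cup S)-f(P)$ on $U$.

**Definition 2.1** *An* estimate *for a window is a pair $(\prec,z)$, where $\prec$ is a total order of $U$ and $z\le y$ for the greedy vector $y$ of $g$ and $\prec$. Its* error *is $\|y-z\|_\infty$. An* $(\alpha,\Delta)$-certificate *is a list of estimates such that some convex combination $x$ of their vectors satisfies*

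$$x(S)\ge\alpha|S|-\Delta\qquad(S\subseteq U).$$

Such a certificate proves that $g(S)\ge\alpha|S|-\Delta$. The coefficients of the convex combination are never computed. Next we measure how far a window has moved from an earlier one.

**Definition 2.2** *The window $(f,P,Q)$ is* $c$-close *to $(f^\circ,P^\circ,Q^\circ)$ if $f^\circ\to f$, $P^\circ\subseteq P$, $Q^\circ\subseteq Q$, both $P\setminus P^\circ$ and $Q\setminus Q^\circ$ have at most $c/\varepsilon$ elements, and*

$$f(Z)-f(P)\ \ge\ f^\circ(Q^\circ)-f^\circ(P^\circ)-c\qquad(Q^\circ\cup P\subseteq Z\subseteq Q). \tag{2}$$

Suppose that the current window $(f,P,Q)$ is $2\Delta$-close to an old window $(f^\circ,P^\circ,Q^\circ)$, whose set and function are $U^\circ$ and $g^\circ$. Suppose also that we hold an $(\alpha,2\Delta)$-certificate $(\prec_i,z_i)_{i\in I}$ for the old window, with errors at most $E\le2n^2L$. We want a certificate for the current window in which $2\Delta$ is replaced by $\Delta$.

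Put $G(S)=g(S)-\alpha|S|$, and call $X\subseteq U$ *deficient* if $G(X)<-\Delta/16$. We allow ourselves to stop on finding a deficient set.

### 2.2 Cheap Cutting Planes

Let $C=\{\varphi\in[0,1]^U:\varphi(U)\le s\}$ and $K=64\lceil\ln(256n^2L)\rceil$, so that $K=O(\Lambda)$. The cuts come from the following subroutine.

> $\mathsf{Lift}(\varphi)$
>
> **Input:** A point $\varphi\in C$.
>
> **Output:** A deficient set, or an estimate $(\prec,z)$ for the current window with $\langle z-\alpha\mathbf 1,\varphi\rangle\ge-\Delta/2$.

The subroutine first evaluates $G(T_r)$ for all $r\ge1/64$. Since $|T_{1/64}|\le64s$, there are $O(s)$ such sets. If one of them is deficient, it is returned. Otherwise the subroutine selects a threshold $\theta$ as follows.

**Lemma 2.3** *If no $T_r$ with $r\ge1/64$ is deficient, then some $\theta\in[1/64,1/32]$ satisfies*

$$\frac{G(T_\theta)}{K}\ \le\ \frac\Delta8+\int_\theta^1G(T_r)\,dr. \tag{3}$$

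*Proof.* Denote the right side by $F(\theta)$. On $[1/64,1/32]$ the function $F$ is continuous and piecewise linear, with right derivative $-G(T_\theta)$. It satisfies $\Delta/16\le F(\theta)\le\Delta/8+nL$. If (3) failed on the whole interval, then $(\ln F)'<-K$ there, and so

$$256n^2L\ \le\ e^{K/64}\ \le\ \frac{F(1/64)}{F(1/32)}\ \le\ 2+\frac{16nL}{\Delta}\ \le\ 2+128n^2L.$$

This is a contradiction. ∎

Such a $\theta$ can be found from the values already computed. Put

$$T=T_\theta,\qquad W=(U\cap U^\circ)\setminus T,\qquad N=U\setminus U^\circ .$$

For $i\in I$ and $S\subseteq U$ define

$$A_i(S)=z_i\bigl(U^\circ\cap(P\cup S)\bigr)-2\Delta .$$

The subroutine selects an index $i$ that maximizes

$$\int_0^\theta A_i(T_r)\,dr+\frac{A_i(T)}{K}. \tag{4}$$

This requires no evaluation. The new order $\prec$ lists first $T$ by decreasing $\varphi$, then $W$ in the order $\prec_i$, and last $N\setminus T$ by decreasing $\varphi$.

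Let $y$ be the greedy vector of $g$ and $\prec$, and let $y^\circ$ be that of $g^\circ$ and $\prec_i$. For $u\in W$ put $d(u)=y^\circ(u)-y(u)$. Each $\prec_i$-predecessor of $u$ either lies in $P$ or is a $\prec$-predecessor of $u$. Since $P^\circ\subseteq P$ and $f^\circ\to f$, it follows that $d\ge0$.

**Lemma 2.4** *With $O(Ks\log n)$ evaluations of $f$ and $f^\circ$, one can compute $y$ on $U\setminus W$ and a vector $\tilde d\in\mathbf R^W$ with*

$$d(u)\ \le\ \tilde d(u)\ \le\ d(u)+\frac{d(W)}{Ks}\qquad(u\in W).$$

*Proof.* By closeness, $N$ and $P\setminus P^\circ$ have at most $2s$ elements each. Hence $U\setminus W$ and $U^\circ\setminus W$ have $O(s)$ elements. We compute $y$ on the first set and $y^\circ$ on the second, one entry at a time.

Now let $B$ be a nonempty initial segment of $W$, with last element $u$. We have $y(B)=g(T\cup B)-g(T)$. To obtain $y^\circ(B)$, we evaluate $g^\circ$ on the initial segment of $\prec_i$ that ends at $u$ and subtract known entries of $y^\circ$. Thus the sum of $d$ over any interval of $W$ costs $O(1)$ evaluations.

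Starting from $W$, bisect every interval that has at least two elements and a sum greater than $d(W)/(Ks)$. Since $d\ge0$, fewer than $Ks$ intervals are split at each of the at most $\lceil\log_2n\rceil$ depths. Let $\tilde d(u)$ be the sum over the final interval containing $u$. That interval either is $\{u\}$ or has sum at most $d(W)/(Ks)$, which gives the stated bounds. ∎

The subroutine returns $(\prec,z)$, where $z=y$ on $U\setminus W$ and $z=z_i-\tilde d$ on $W$. On $W$ we have $y-z=(y^\circ-z_i)+(\tilde d-d)$, and $d(W)\le2nL$. So $(\prec,z)$ is an estimate with error at most $E+2nL$.

**Lemma 2.5** *The vector $z$ satisfies $\langle z-\alpha\mathbf 1,\varphi\rangle\ge-\Delta/2$.*

*Proof.* For $r\ge\theta$, the set $T_r$ is an initial segment of $\prec$ contained in $T$. Hence $z(T_r)=g(T_r)$.

Now let $S=T_r$ with $r\le\theta$. The set $S\cup W$ is an initial segment of $\prec$, and $P\cup S\cup W$ contains $Q^\circ$. Thus (2) gives

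$$y(S\cup W)=g(S\cup W)\ \ge\ g^\circ(U^\circ)-2\Delta=y^\circ(U^\circ)-2\Delta .$$

We subtract $y(W)=y^\circ(W)-d(W)$ and use $y^\circ\ge z_i$ to obtain

$$z(S\setminus W)=y(S\setminus W)\ \ge\ z_i(U^\circ\setminus W)-2\Delta+d(W). \tag{5}$$

Since $U^\circ\setminus W=U^\circ\cap(P\cup T)$, the case $S=T$ of (5) reads

$$d(W)\le g(T)-A_i(T). \tag{6}$$

By Lemma 2.4,

$$z(S\cap W)\ \ge\ z_i(S\cap W)-d(W)-|S|\,\frac{d(W)}{Ks}.$$

Adding this to (5) yields $z(S)\ge A_i(S)-|S|\,d(W)/(Ks)$.

We integrate these bounds by (1), using (6) and $\int_0^\theta|T_r|\,dr\le s$. The result is

$$\langle z-\alpha\mathbf 1,\varphi\rangle\ \ge\ \int_\theta^1G(T_r)\,dr+\int_0^\theta\bigl(A_i(T_r)-\alpha|T_r|\bigr)\,dr-\frac{g(T)-A_i(T)}{K}. \tag{7}$$

The right side depends on $i$ only through (4). As $i$ was chosen to maximize (4), inequality (7) remains true when $A_i$ is replaced by any convex combination $\bar A$ of the functions $A_j$, $j\in I$. Take the combination guaranteed by the old certificate. For every $S\subseteq U$ it satisfies

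$$\bar A(S)\ \ge\ \alpha|S\cap U^\circ|-4\Delta\ \ge\ \alpha|S|-\varepsilon|N|-4\Delta\ \ge\ \alpha|S|-6\Delta .$$

Together with (3), $\theta\le1/32$, and $K\ge32$, this gives

$$\langle z-\alpha\mathbf 1,\varphi\rangle\ \ge\ \int_\theta^1G(T_r)\,dr-\frac{G(T)}K-6\theta\Delta-\frac{6\Delta}K\ \ge\ -\frac\Delta8-\frac{3\Delta}{16}-\frac{3\Delta}{16}=-\frac\Delta2 .\qquad∎$$

When $s\ge n$, the subroutine needs no old certificate. It can sort all of $U$ by decreasing $\varphi$ and compute the greedy vector $y$ with $O(s)$ evaluations. Either some $T_r$ is deficient, or (1) shows that $z=y$ is a valid output, with error zero.

### 2.3 The Repair Procedure

We use Vaidya's volumetric method in the following form.

**Lemma 2.6 (Vaidya [22])** *Let $m\le n$ and $0<\rho<1/2$. There is a deterministic procedure that runs for $O(n\log(n/\rho))$ rounds, with $O(n^3)$ arithmetic operations per round, and has the following property. In each round it names a point $\varphi\in\mathbf R^m$ and receives a nonzero vector $a$. At the end, the set of $\psi\in[0,1]^m$ that satisfy $\langle a,\psi\rangle\le\langle a,\varphi\rangle$ for all rounds contains no Euclidean ball of radius $\rho$.*

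Every vector $z$ returned by $\mathsf{Lift}$ satisfies $\|z-\alpha\mathbf 1\|_1\le R:=4n^3L$. Put $\eta=\min\{1,\Delta/(2R)\}$.

The procedure $\mathsf{Repair}(\alpha,\Delta,s)$ runs Vaidya's method in $\mathbf R^U$ with $\rho=\eta/(2n)$. If the named point $\varphi$ lies outside $C$, it answers with the outer normal of a violated constraint of $C$. Otherwise it calls $\mathsf{Lift}(\varphi)$. A deficient set is returned at once. An estimate $(\prec,z)$ is recorded, and the answer is $a=z-\alpha\mathbf 1$. When the rounds are over, or if $a=0$, the procedure returns the recorded estimates. If $U=\emptyset$, it simply returns the empty order.

**Lemma 2.7** *Assume the hypotheses at the end of Section 2.1. Then $\mathsf{Repair}(\alpha,\Delta,s)$ makes $O(ns\Lambda^2\log n)$ evaluations. It returns either a deficient set or an $(\alpha-\Delta/s,\Delta)$-certificate for the current window. The certificate has $O(n\Lambda)$ estimates, with errors at most $E+2nL$. If $s\ge n$, the same holds without an old certificate, and the errors are zero.*

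*Proof.* Since $\log(n/\rho)=O(\Lambda)$, there are $O(n\Lambda)$ rounds. Each costs $O(s\Lambda\log n)$ evaluations by Lemma 2.4.

Suppose that no deficient set is found, and let $a_1,a_2,\dots$ be the answers obtained from $\mathsf{Lift}$. We claim that $\max_j\langle a_j,\psi\rangle\ge-\Delta$ for every $\psi\in C$. This is clear if some $a_j$ is zero. Otherwise, suppose that $\psi^*\in C$ has $\langle a_j,\psi^*\rangle<-\Delta$ for all $j$. Each $\psi$ in the subset $(1-\eta)\psi^*+\eta C$ of $C$ then satisfies

$$\langle a_j,\psi\rangle<-\Delta+\eta R\le-\Delta/2 .$$

By the guarantee of $\mathsf{Lift}$, such a $\psi$ satisfies the inequalities of all rounds. But $C$ contains $[0,1/n]^U$, so this subset contains a ball of radius $\rho$, contrary to Lemma 2.6.

By the minimax theorem, some convex combination $x$ of the recorded vectors satisfies $\langle x-\alpha\mathbf 1,\psi\rangle\ge-\Delta$ for all $\psi\in C$. In particular, $x(S)\ge\alpha|S|-\Delta$ whenever $|S|\le s$. An arbitrary $S$ splits into at most $|S|/s+1$ such sets, and therefore $x(S)\ge(\alpha-\Delta/s)|S|-\Delta$. ∎

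## 3 On-Line Parametric Minimization

We prepend the modular function $f_0(X)=L|X|$ to the sequence, noting that $f_0\to f_1$. Let $J=O(\Lambda)$ be the least integer with $2^{-J}L<1/n$, and put $\varepsilon_j=2^{j-J}L$ for $j=0,\dots,J$. Then $1/(2n)\le\varepsilon_0<1/n$ and $\varepsilon_J=L$.

When $f_t$ arrives, the *current function* $f$ moves from $f_{t-1}$ to $f_t$ along a line segment in $2^{J+3}n$ equal *steps*. The intermediate functions are submodular and form a strong map sequence. Each can be evaluated with two oracle calls. A step lowers $f(V)$ by at most $2nL/(2^{J+3}n)=\varepsilon_0/4$. By monotonicity, it lowers $f(B)-f(A)$ by at most $\varepsilon_0/4$ whenever $A\subseteq B$. We will see that the steps in which nothing happens can be skipped.

The algorithm maintains a chain of growing sets

$$P_0\subseteq P_1\subseteq\cdots\subseteq P_{J+1}=V .$$

*Layer* $j$ is responsible for the window $(f,P_j,P_{j+1})$. When discussing one layer, we write $P,Q,U,g$ as in Section 2, and we put $\varepsilon=\varepsilon_j$ and $\delta=\varepsilon/4$. Each layer has a *clock*, which starts at zero and advances in two ways:

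- A step adds the amount by which it lowers $f(Q)-f(P)$.
- Each element that joins $Q$ adds $\varepsilon$, and so does each element that joins $P$.

Let $H=\lceil\log_2n\rceil$, and define

$$\Delta_h=2^h\delta,\qquad s_h=2^h(H+1),\qquad\alpha_h=3\delta+\frac{h\,\delta}{H+1}.$$

Then $\alpha_h=\alpha_{h+1}-\Delta_h/s_h$, $\alpha_{H+1}=\varepsilon$, and $s_H\ge n$.

At each *level* $h=0,\dots,H$, the layer stores an $(\alpha_h,\Delta_h)$-certificate together with the window for which it was computed. The *age* of the certificate is the amount by which the clock has advanced since then. The certificate is *stale* if its age is at least $\Delta_h$.

After each step, the layers take *turns* in decreasing order of $j$. In its turn, a layer repairs its stale certificates from the top level down, and it adds to $P$ every deficient set that it finds. Figure 1 gives the details.

```
On-Line-Minimize(V, M):

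f := f_0;  P_0 := ... := P_J := ∅;  P_{J+1} := V.
In each layer, store at every level one order of U with its greedy vector.
For t = 1, 2, ...
    For each step from f_{t-1} to f_t,
        Update f.
        For j = J down to 0,
              [ Turn of layer j. ]
            While layer j has a stale certificate,
                h := the highest level whose certificate is stale.
                Call Repair(α_{h+1}, Δ_h, s_h).
                  [ Uses the certificate of level h+1 if h < H. ]
                If it returns a deficient set X, then P_j := P_j ∪ X;
                else store the new certificate at level h.
    Report P_0.
```

Figure 1: The on-line algorithm for a strong map sequence.

### Correctness and Complexity

In the analysis of layer $j$, we treat the whole growth of $Q=P_{j+1}$ during one turn of layer $j+1$ as a single event. Suppose that this turn began with the function $g$ of layer $j+1$ nonnegative, and that it changed $Q$ to $Q'$. Then submodularity gives

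$$f(Z)-f(Z\cap Q)\ \ge\ f(Z\cup Q)-f(Q)\ \ge\ 0\qquad(Z\subseteq Q'). \tag{8}$$

**Lemma 3.1** *Suppose that every turn so far, in every layer, began with $g\ge0$. If a layer is taking its turn and holds a certificate of age $c$, then its current window is $c$-close to the window of that certificate.*

*Proof.* Only (2) needs proof. Consider

$$\mu=\min\{f(Z)-f(P):Q^\circ\cup P\subseteq Z\subseteq Q\}.$$

When the certificate is stored, $\mu=f^\circ(Q^\circ)-f^\circ(P^\circ)$. We show that no event lowers $\mu$ by more than it adds to the clock.

A step subtracts a monotone function from $f$, so it lowers $f(Z)-f(P)$ by no more than it lowers $f(Q)-f(P)$. The growth of $Q$ does not lower $\mu$, by (8). When a deficient set $X$ joins $P$, the range of $Z$ shrinks and $f(P)$ changes by $g(X)\le\varepsilon|X|$. ∎

**Lemma 3.2** *Every turn has the following properties.*

(a) *It begins with $g\ge0$.*

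(b) *All its calls to $\mathsf{Repair}$ meet the hypotheses of Lemma 2.7. Each list it stores at level $h$ is an $(\alpha_h,\Delta_h)$-certificate with errors at most $2nL(H-h)$.*

(c) *It terminates, and at its end $g(S)>\delta$ for every nonempty $S\subseteq U$.*

*Proof.* Initially layer $J$ has $g(S)=\varepsilon|S|$, and all other layers are empty. So the initial certificates are valid, and the inequality in (c) holds at the start. We proceed by induction on the turns.

(a) The inequality in (c) held before the latest step. That step lowered $g$ by at most $\varepsilon_0/4\le\delta$, so $g\ge0$ held after it. By (8), applied to sets $Z\supseteq P$, the subsequent growth of $Q$ preserves $g\ge0$.

(b) For $h=H$ we have $s_H\ge n$. For $h<H$, the certificate of level $h+1$ is not stale, so its age is less than $\Delta_{h+1}=2\Delta_h$. Lemma 3.1 gives the required closeness. The conditions on the parameters and the errors follow from $\delta\ge1/(8n)$ and $H\le n$.

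(c) Each call either shrinks $U$ or reduces the number of stale certificates, so the turn terminates. At its end, the certificate of level $0$ has age less than $\delta$. Since $\delta<\varepsilon$, neither $P$ nor $Q$ has changed since that certificate was stored, and $g$ has decreased by less than $\delta$. It is a $(3\delta,\delta)$-certificate, so $g(S)>3\delta|S|-2\delta\ge\delta$ for nonempty $S$. ∎

**Corollary 3.3** *Suppose that a turn changes $P$ to $P'$, and that the deficient sets came from calls at levels $h_1,\dots,h_m$. Then*

$$0\ \le\ f(P')-f(P)\ \le\ \varepsilon|P'\setminus P|-\frac1{16}\sum_{i=1}^m\Delta_{h_i}.$$

*Proof.* The first inequality is Lemma 3.2(a). For the second, a deficient set $X$ found at level $h$ raises $f(P)$ by at most $\varepsilon|X|-\Delta_h/16$. ∎

**Lemma 3.4** *The set $P_0$ reported at time $t$ is the maximal minimizer of $f_t$.*

*Proof.* Write $f=f_t$. For $X\subseteq V$, submodularity gives

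$$f(P_0\cup X)-f(P_0)\ \ge\ \sum_{j=0}^J\bigl[f(P_j\cup(X\cap P_{j+1}))-f(P_j)\bigr]. \tag{9}$$

By Lemma 3.2(c), the right side is nonnegative, and it is positive unless $X\subseteq P_0$.

Next let $Y\subseteq P_0$. Consider a turn of layer $0$ that changed its set $P$ from $B$ to $B'$, and let $f'$ be the function that was current then. By Corollary 3.3 and Lemma 3.2(a),

$$f'(B')-f'\bigl(B\cup(Y\cap B')\bigr)\ \le\ f'(B')-f'(B)\ \le\ \varepsilon_0|B'\setminus B| .$$

Submodularity and $f'\to f$ now imply $f(Y\cup B')-f(Y\cup B)\le\varepsilon_0|B'\setminus B|$. Summing over all turns of layer $0$ gives $f(P_0)-f(Y)\le\varepsilon_0n<1$. Since $f$ is integer-valued, $f(P_0)\le f(Y)$.

Consequently, every $X\subseteq V$ satisfies

$$f(X)\ \ge\ f(X\cup P_0)+f(X\cap P_0)-f(P_0)\ \ge\ f(X\cup P_0),$$

and (9) completes the proof. ∎

We now bound the work.

**Lemma 3.5** *The clock of a layer never exceeds $4\varepsilon n$.*

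*Proof.* Elements joining $P$ or $Q$ contribute at most $2\varepsilon n$. To bound the contribution of the steps, follow the quantity $f(Q)-f(P)$. It is nonnegative after every turn of the layer, and by Corollary 3.3 such a turn never raises it.

In layer $J$, this quantity starts at $\varepsilon n$ and $Q$ never changes. In layer $j<J$, it starts at zero. By Corollary 3.3 for layer $j+1$, the growth of $Q$ raises it by at most $\varepsilon_{j+1}n=2\varepsilon n$ in total. In both cases the steps can lower it by at most $2\varepsilon n$ in total. ∎

**Corollary 3.6** *Each layer calls $\mathsf{Repair}$ $O(n)$ times. The sum of $s_h$ over these calls is $O(n\log^2n)$.*

*Proof.* A certificate of level $h$ is replaced only after the clock has advanced by $\Delta_h$. So at most $4\varepsilon n/\Delta_h=16n/2^h$ calls at level $h$ return a certificate.

By Corollary 3.3, the sum of $\Delta_h/16$ over the calls that return a deficient set is at most $\varepsilon n$. The sum of $2^h$ over those calls is therefore at most $64n$.

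Hence there are $O(n)$ calls, and the sum of $2^h$ over all of them is at most $16n(H+1)+64n$. ∎

**Theorem 3.7** *Let $f_1\to\cdots\to f_k$ be integer-valued submodular functions on $n$ elements, with absolute values at most a given $M$. Suppose that they are revealed on-line and that all revealed functions can be evaluated. Then a deterministic algorithm reports the maximal minimizer of each $f_t$ before it sees $f_{t+1}$. In total it makes*

$$O\bigl(n^2\log^3n\,\log^3(nM)+k\log(nM)\bigr)$$

*evaluations and $\tilde O(n^5+kn)$ arithmetic operations.*

*Proof.* Correctness is Lemma 3.4. By Lemma 2.7 and Corollary 3.6, the repairs of one layer take $O(n^2\Lambda^2\log^3n)$ evaluations, and there are $O(\Lambda)$ layers. Altogether the repairs consist of $O(n^2\Lambda^2)$ rounds, each with $\tilde O(n^3)$ arithmetic operations.

It remains to account for the steps. As long as $t$ and the chain are unchanged, all steps add the same amount to a given clock. These amounts are determined by the values of $f_{t-1}$ and $f_t$ on $P_0,\dots,P_{J+1}$. Maintaining those values takes $J+2$ evaluations when $f_t$ arrives, and two more whenever some $P_j$ changes.

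One division per certificate now finds the first step at which some certificate becomes stale. The algorithm jumps to that step, or to $f_t$ if there is none. Apart from the last step for each $t$, every step that it visits involves a call to $\mathsf{Repair}$. So it visits $O(n\Lambda+k)$ steps. ∎

The number $k$ need not be known in advance. To obtain minimal minimizers instead, apply the theorem to the functions $(n+1)f_t(X)+|X|$.

Without a restriction on the values, no bound of the form $\mathrm{poly}(n)+o(n)\cdot k$ holds for deterministic algorithms.

**Proposition 3.8** *A deterministic algorithm that correctly minimizes all real-valued on-line strong map sequences makes at least $kn$ evaluations on the sequence $f_t(X)=3^{-t}|X|$, $t=1,\dots,k$.*

*Proof.* The algorithm must report $\emptyset$ for each $f_t$. Suppose that it does so after fewer than $n$ evaluations of $f_t$. Then some nonzero $d\in\mathbf R^V$ has $d(X)=0$ for all the evaluated sets $X$. Scale $d$ so that $\|d\|_\infty=2\cdot3^{-t}$ and this norm is attained at a negative entry. Then $f_1\to\cdots\to f_{t-1}\to f_t+d$ is a strong map sequence consistent with all answers. But $\emptyset$ does not minimize $f_t+d$. ∎

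## 4 Applications

In the first two applications, each function depends on earlier answers, and earlier functions can be evaluated automatically.

### Computing Saturation Capacities On-Line

Let $f$ be a submodular function with integer values in $[0,M]$, and let

$$\mathrm P(f)=\{x\in\mathbf R^V:x(X)\le f(X)\text{ for all }X\subseteq V\}.$$

Start from $x=0$. A *request* consists of an element $v$ and a nonnegative integer $a$. It must be answered at once by raising $x(v)$ as far as possible, by at most $a$, while keeping $x\in\mathrm P(f)$. Treated separately, each request is a minimization of $f-x$ over the sets containing $v$.

Let $b$ be the sum of the requests so far, viewed as a vector. If $x(v)<b(v)$, then $v$ lies in a set $X$ with $x(X)=f(X)$. The union $Z$ of all such tight sets is tight, so $x(V)=f(Z)+b(V\setminus Z)$. Also $x(V)\le f(X)+b(V\setminus X)$ for every $X$. Hence

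$$x(V)=b(V)+\min_{X\subseteq V}\bigl(f(X)-b(X)\bigr).$$

The amount granted to a request can therefore be read from two consecutive minimum values in the strong map sequence of functions $f-b$.

We may cap each request at $M+1$ and ignore further requests at $v$ once $x(v)<b(v)$. This keeps all values $O(nM)$. The evaluations in the $k$-term of Theorem 3.7 are made on the sets $P_j$, where the values of $f$ can be stored. Thus any number of adaptive requests is answered exactly with $\tilde O(n^2)$ evaluations of $f$ in total.

### Finding the Least Equilibrium of a Submodular Game

Partition $V$ into nonempty sets $V_1,\dots,V_p$. Player $i$ chooses a subset of $V_i$ and pays $c_i(X)$, where $X$ is the union of all choices. Assume that the costs are integers of absolute value at most $M$. Assume also that $c_i(v\mid X)$ is nonincreasing in $X\subseteq V\setminus\{v\}$ for every $v\in V_i$.

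Start from $X=\emptyset$, and let the players switch in rotation to their minimal best responses. Topkis [21] showed that $X$ then increases to the least pure Nash equilibrium. This takes at most $n+1$ rounds, so computing each response separately gives a bound of $\tilde O(n^3)$ evaluations.

Because the choices of the others increase, the functions

$$Y\ \mapsto\ c_i\bigl(Y\cup(X\setminus V_i)\bigr)-c_i(X\setminus V_i)\qquad(Y\subseteq V_i)$$

faced by player $i$ form an on-line strong map sequence. One copy of our algorithm per player therefore finds the least equilibrium with $\tilde O\bigl(\sum_i|V_i|^2+pn\bigr)=\tilde O(n^2)$ evaluations.

### Tracking a Lexicographically Optimal Base

Consider a sequence as in Theorem 3.7, and let $w$ be a vector of integer weights in $[1,M]$. Let $x_t$ be the lexicographically optimal base of $f_t$ with respect to $w$, and put $\xi_t(v)=x_t(v)/w(v)$.

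Fujishige [9] proved that $x_t(X)=f_t(X)$ for every set $X$ of the form $\{v:\xi_t(v)\le\xi\}$. It follows that this set is the maximal minimizer of $f_t-\xi w$. It also follows that each $\xi_t(v)$ equals $(f_t(B)-f_t(A))/w(B\setminus A)$ for some $A\subset B$. So $\xi_t(v)$ is either zero or has absolute value in $[1/w(V),2M]$.

Fix $0<\beta<1$ and put $D=\lceil w(V)/\beta\rceil$. Form a grid from the integers $a_0=0$ and $a_{i+1}=a_i+\max\{1,\lfloor\beta a_i\rfloor\}$, continued until they exceed $2MD$, together with their negatives. The grid has $O(\beta^{-1}\log(nM/\beta))$ points. For each grid point $a$, run our algorithm on the sequence $Df_t-aw$.

Let $a$ be the least grid point whose current minimizer contains $v$. This is $D\xi_t(v)$ rounded up to the grid, and so $|a-D\xi_t(v)|\le\beta|D\xi_t(v)|$. We thus maintain every coordinate of $x_t$ on-line, within relative error $\beta$, with $\beta^{-1}(n^2+k)\log^{O(1)}(nM/\beta)$ evaluations in total.
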